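\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\sect}[1]{\setcounter{equation}{0}\section{#1}}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}

\begin{document}

\title{Two-parameter logarithms and entropies from a mean-value identity:
An elementary proof of the Kaniadakis-Lissia-Scarfone classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kaniadakis, Lissia, and Scarfone found that the nonoscillatory solutions of
$[x\Lambda(x)]'=\lambda\Lambda(x/\alpha)$ on $x>0$, with $\alpha,\lambda>0$,
$\Lambda(1)=0$, and $\Lambda'(1)=1$, form a two-parameter family of deformed
logarithms. Their derivation rests on the expansion of the solutions of a
delay equation over its characteristic roots. We give a short proof that uses
only one-variable calculus and assumes neither analyticity nor a growth bound.
A combination of the solution and its derivative is nonnegative on a half-line
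and equal to an average of its own translates, and a conserved quantity forces
it to be constant. We also recover the admissible parameter region and, in
that region, the basic properties and the Lesche stability of the associated
entropies. Stability follows from an estimate of Naudts, whose relative form
at small distances is largest for a two-level system.
\end{abstract}

\maketitle

\sect{Introduction}
\label{sec:intro}

Distributions with power-law tails can be obtained from the maximum entropy
(MaxEnt) principle by replacing the logarithm in the Boltzmann-Gibbs-Shannon
entropy with another function $\Lambda$:
\begin{equation}
S(p)=-\sum_{i=1}^N p_i\,\Lambda(p_i)\ .
\label{entropy}
\end{equation}
The entropies of Tsallis \cite{Tsallis}, Abe \cite{Abe1}, and Kaniadakis
\cite{Kaniadakis1} have this form. Kaniadakis, Lissia, and Scarfone \cite{KLS}
traced all three to the differential-functional equation
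\begin{equation}
\frac{d}{dx}\left[x\,\Lambda(x)\right]
=\lambda\,\Lambda\left(\frac{x}{\alpha}\right)\ ,\qquad x>0\ ,
\label{dfe}
\end{equation}
of Ref.~\cite{Kaniadakis1}, where $\alpha$ and $\lambda$ are positive
constants, with the boundary conditions
\begin{equation}
\Lambda(1)=0\ ,\qquad \Lambda'(1)=1\ .
\label{bc}
\end{equation}
The resulting entropies are those of Mittal \cite{Mittal} and of Sharma and
Taneja \cite{Sharma}, also studied by Borges and Roditi \cite{Borges}.

By a solution we mean a real differentiable function that satisfies
Eq.~(\ref{dfe}) for every $x>0$. It is \emph{nonoscillatory} if it is nonzero
for all sufficiently small and all sufficiently large $x$. In particular,
every invertible solution is nonoscillatory. An entropy is \emph{Lesche
stable} \cite{Lesche} if $|S(p)-S(q)|/S_{\max}$ tends to zero with
$\delta=\sum_i|p_i-q_i|$, uniformly in the distributions $p,q$ and in
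$N\geq2$. Here $S_{\max}$ is the largest entropy on $N$ states.

The main result of Ref.~\cite{KLS} consists of a classification and two
consequences.

(i) Every nonoscillatory solution of Eqs.~(\ref{dfe}) and (\ref{bc}) has the
form
\begin{equation}
\Lambda(x)=\ln_{\{\kappa,r\}}(x)=x^r\,\frac{x^\kappa-x^{-\kappa}}{2\kappa}\ ,
\qquad 1+r>|\kappa|\ ,
\label{log}
\end{equation}
with $\kappa$ and $r$ real. For $\kappa=0$ this is read as $x^r\ln x$.
Conversely, each of these functions is such a solution for suitable $\alpha$
and $\lambda$.

(ii) The function (\ref{log}) is increasing and concave, with $\Lambda(x)$ and
$\Lambda(1/x)$ integrable on $(0,1)$, exactly in the region
\begin{equation}
{\cal R}=\{(\kappa,r):\ |r|\leq|\kappa|\ ,\ |r|<1-|\kappa|\}\ .
\label{region}
\end{equation}

(iii) For $(\kappa,r)\in{\cal R}$ the entropy (\ref{entropy}) is nonnegative,
continuous, symmetric, expansible, decisive, maximal at the uniform
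distribution, concave, and Lesche stable. For $N\geq2$ and $\delta>0$ it
satisfies
\begin{equation}
|S(p)-S(q)|\leq\delta\left[1-\Lambda\left(\frac{\delta}{N}\right)\right]\ ,
\label{lesche}
\end{equation}
an inequality given in Ref.~\cite{KLS} for $\delta\leq\alpha$.

The difficulty lies in the uniqueness asserted in (i). The derivations known
to us \cite{KLS,KLS0,Kaniadakis2} pass to a delay equation, take from the
general theory \cite{Bellman} an expansion of its solutions over the
characteristic roots, and retain the real roots. For $\alpha\neq1$ there are
infinitely many complex roots. That route therefore needs an expansion theorem
on the whole line, and also a proof that no complex mode can occur in a
nonoscillatory solution. The proof given here needs neither. It works with the
sign of the solution, and its main step is one integration by parts.

The ingredients have precedents. Extracting a real root from a positive
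solution is a standard device of oscillation theory \cite{Ladas}. First
integrals of delay equations were used by Driver, Sasser, and Slater
\cite{Driver}, and pairs of real roots by Philos and Purnaras \cite{Philos},
following Driver. The constancy of nonnegative solutions of our mean-value
identity is a special case of the theorem of Lau and Rao \cite{Lau}, which
belongs to the theory begun by Choquet and Deny \cite{Choquet}. We prove that
case directly, with a tail-weighted integral familiar from renewal theory
\cite{Feller}. Our contribution is to combine these ideas into a short proof
of (i) that invokes none of the cited theorems.

Parts (ii) and (iii) are also proved in full. For Eq.~(\ref{lesche}),
Ref.~\cite{KLS} uses the integral representation of Refs.~\cite{Abe2,AKS}. We
use the shorter argument of Naudts \cite{Naudts}, in the tradition of Fannes
\cite{Fannes}, and claim no novelty for that step. The sharp bound of this
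type is due, for general strictly concave trace-form entropies, to Hanson and
Datta \cite{Hanson}.

Section~\ref{sec:canonical} recalls the origin of Eq.~(\ref{dfe}). Part (i) is
proved in Sec.~\ref{sec:solution}, part (ii) in Sec.~\ref{sec:properties}, and
part (iii) in Secs.~\ref{sec:entropy} and \ref{sec:lesche}.
Section~\ref{sec:conclusion} collects the conclusions.

\sect{Canonical formalism}
\label{sec:canonical}

Under the constraints $\sum_ip_i=1$ and $\sum_iE_ip_i=U$, an interior
stationary point of the entropy (\ref{entropy}) satisfies
\begin{equation}
\frac{d}{dp_j}\left[p_j\,\Lambda(p_j)\right]=-\beta\,(E_j-\mu)\ ,
\label{stationary}
\end{equation}
with Lagrange multipliers $\beta$ and $-\beta\mu$. The requirement of
Refs.~\cite{Kaniadakis1,KLS} is that this point be expressed through the
inverse function ${\cal E}=\Lambda^{-1}$:
\begin{equation}
p_j=\alpha\,{\cal E}\left(-\frac{\beta}{\lambda}\,(E_j-\mu)\right)\ .
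\label{distribution}
\end{equation}
Eliminating $\beta(E_j-\mu)$ gives Eq.~(\ref{dfe}) at $x=p_j$. As in
Ref.~\cite{KLS}, the equation is then imposed on the whole domain $x>0$ of the
logarithm.

\sect{Nonoscillatory solutions of the differential-functional equation}
\label{sec:solution}

Set $f(t)=e^t\Lambda(e^t)$, $c=\lambda\alpha>0$, and $h=-\ln\alpha$. Then
Eq.~(\ref{dfe}) is equivalent to
\begin{equation}
f'(t)=c\,f(t+h)\ ,\qquad t\in\mathbb{R}\ .
\label{shift}
\end{equation}
Every solution is therefore smooth, and its derivative is again a solution.
Moreover, if $h>0$, a solution that vanishes on $[T,\infty)$ vanishes
everywhere. Indeed its derivative, and hence the solution itself, vanishes on
$[T-h,\infty)$, and this step can be repeated. The same holds for $h<0$ and
the half-line $(-\infty,T]$.

For real $s$, the function $e^{st}$ is a solution precisely when
\begin{equation}
s\,e^{-hs}=c\ .
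\label{char}
\end{equation}
All real roots are positive. If $h\leq0$, the left-hand side increases from
$0$ to $\infty$ on $s\geq0$, and there is one root $a$. If $h>0$, it rises to
the value $1/(eh)$ at $s=1/h$ and then decreases to zero. There are then two
roots $a<b$ for $ch<1/e$, a double root $a=b=1/h$ for $ch=1/e$, and no root
for $ch>1/e$.

For $0<ch\leq1/e$ define
\begin{equation}
f_0(t)=e^{at}\int_0^te^{(b-a)s}\,ds\ .
\label{f0}
\end{equation}
This function solves Eq.~(\ref{shift}). For $a<b$ it equals
$(e^{bt}-e^{at})/(b-a)$. For $a=b$ it equals $te^{at}$, and the equation
reduces to $ah=1$.

We shall show that the nonoscillatory solutions are: (a) the nonzero multiples
of $e^{at}$, if $h\leq0$; (b) the nonzero combinations $Af_0(t)+Be^{at}$, if
$0<ch\leq1/e$; (c) none, if $ch>1/e$. The listed functions are solutions with
at most one zero, so it remains to prove that there are no others.

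\subsection{The case $h>0$}

Let $f$ be a nonoscillatory solution. After a change of sign if necessary,
$f>0$ on some half-line $[T,\infty)$. Let $m\geq0$ be the infimum of $f'/f$
there. For $t\geq T$,
\begin{equation}
\frac{f'(t)}{f(t)}=c\,\frac{f(t+h)}{f(t)}
=c\,\exp\int_t^{t+h}\frac{f'(s)}{f(s)}\,ds\geq c\,e^{mh}\ .
\end{equation}
Taking the infimum gives $me^{-hm}\geq c$. Hence Eq.~(\ref{char}) has real
roots, which proves (c), and $m\geq a$. Consequently the function
\begin{equation}
z(t)=e^{-bt}\left[f'(t)-a\,f(t)\right]
\label{z}
\end{equation}
is nonnegative on $[T,\infty)$.

Put $k(s)=a\,e^{(b-a)s}$. Then $k(s)z(t+s)$ is the derivative with respect to
$s$ of $a\,e^{-bt}e^{-as}f(t+s)$. Since $ae^{-ah}=c$, we obtain the mean-value
identity
\begin{equation}
\int_0^hk(s)\,z(t+s)\,ds=e^{-bt}\left[c\,f(t+h)-a\,f(t)\right]=z(t)\ .
\label{mean}
\end{equation}
This identity holds for every solution $f$, whatever its sign. For $f=f_0$ one
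has $z\equiv1$, so $\int_0^hk(s)\,ds=1$.

Let $A=\inf_{t\geq T}z(t)$ and $w=z-A$. Then $w$ also satisfies the mean-value
identity, and its infimum on $[T,\infty)$ is zero. Consider
\begin{equation}
I(t)=\int_0^hK(s)\,w(t+s)\,ds\ ,\qquad K(s)=\int_s^hk(u)\,du\ .
\label{invariant}
\end{equation}
Since $K(0)=1$ and $K(h)=0$, an integration by parts gives
\begin{equation}
I'(t)=-w(t)+\int_0^hk(s)\,w(t+s)\,ds=0\ ,
\end{equation}
so $I$ is a constant. On the other hand $0\leq aK\leq a\leq k$ on $[0,h]$,
whence
\begin{equation}
0\leq a\,I\leq w(t)\qquad\text{for every }t\geq T\ .
\label{squeeze}
\end{equation}
Taking the infimum yields $I=0$. For $t\geq T$ the integrand in
Eq.~(\ref{invariant}) is continuous and nonnegative, so it vanishes. At $s=0$
this says that $w(t)=0$.

Thus $f'-af-Ae^{bt}$ is a solution of Eq.~(\ref{shift}) that vanishes on
$[T,\infty)$, and therefore everywhere. Integrating $f'-af=Ae^{bt}$ gives
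$f=Af_0+Be^{at}$. This proves (b), for distinct and for coincident roots at
once.

\subsection{The case $h\leq0$}

For $h=0$, Eq.~(\ref{shift}) is $f'=cf$ and (a) is immediate. For $h<0$ the
same idea applies at the other end of the line. We may suppose that $f>0$ on
$(-\infty,T]$. Let $B$ be the infimum of $e^{-at}f(t)$ there, and put
\begin{equation}
y(t)=e^{-at}f(t)-B\ ,\qquad J=y(t)+a\int_h^0y(t+s)\,ds\ .
\end{equation}
Equations (\ref{shift}) and (\ref{char}) give $y'(t)=a[y(t+h)-y(t)]$, so $J$
does not depend on $t$. The solution $e^{at}y(t)$ is nonnegative on
$(-\infty,T]$, and by Eq.~(\ref{shift}) it is nondecreasing there. Hence
$0\leq y(t+s)\leq e^{-as}y(t)$ for $s\leq0$ and $t\leq T$, and
\begin{equation}
0\leq y(t)\leq J\leq e^{-ah}\,y(t)\qquad\text{for every }t\leq T\ .
\end{equation}
Taking the infimum gives $J=0$. The solution $f-Be^{at}$ thus vanishes on
$(-\infty,T]$, and therefore everywhere. This proves (a).

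\subsection{Boundary conditions}

The conditions (\ref{bc}) read $f(0)=0$ and $f'(0)=1$. They exclude case (a),
and in case (b) they give $B=0$ and $A=1$. So $f=f_0$, that is,
\begin{equation}
\Lambda(x)=\frac{x^{b-1}-x^{a-1}}{b-a}\ ,\qquad 0<a\leq b\ ,
\label{logab}
\end{equation}
read as $x^{a-1}\ln x$ for $a=b$. This is Eq.~(\ref{log}) with
\begin{equation}
a=1+r-|\kappa|\ ,\qquad b=1+r+|\kappa|\ .
\label{ab}
\end{equation}
Conversely, any numbers $0<a\leq b$ are the roots of Eq.~(\ref{char}) for
\begin{equation}
\alpha=\left(\frac{a}{b}\right)^{1/(b-a)}\ ,\qquad
\lambda=a\,\alpha^{a-1}\ ,
\end{equation}
where $\alpha=e^{-1/a}$ if $a=b$. The proof of (i) is complete.

Nonoscillation cannot be omitted from the hypotheses. The function
$x^{-1}\sin(\ln x)$ satisfies Eqs.~(\ref{dfe}) and (\ref{bc}) with
$\lambda=1/\alpha=e^{\pi/2}$.

\sect{Properties of the deformed logarithm}
\label{sec:properties}

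In the variables (\ref{ab}) the region (\ref{region}) is the square
\begin{equation}
0<a\leq1\leq b<2\ .
\label{square}
\end{equation}

If $a=b$, the derivative $\Lambda'(x)=x^{a-2}[1+(a-1)\ln x]$ changes sign
unless $a=1$. In that case $\Lambda(x)=\ln x$, which has all the properties in
(ii).

If $a<b$, then
\begin{equation}
\Lambda'(x)=\frac{b-1}{b-a}\,x^{b-2}+\frac{1-a}{b-a}\,x^{a-2}\ .
\label{derivative}
\end{equation}
This is negative for large $x$ if $b<1$, and for small $x$ if $a>1$. By
Eq.~(\ref{logab}), $\Lambda(1/x)$ is integrable on $(0,1)$ only if $b<2$. The
conditions (\ref{square}) are therefore necessary. When they hold,
Eq.~(\ref{derivative}) is a convex combination of positive decreasing
functions, so $\Lambda$ is strictly increasing and concave. Direct integration
then gives the finite values
\begin{equation}
\int_0^1\Lambda(x)\,dx=-\frac{1}{ab}\ ,\qquad
\int_0^1\Lambda\left(\frac1x\right)dx=\frac{1}{(2-a)(2-b)}\ .
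\end{equation}
This proves (ii). From now on we assume $(\kappa,r)\in{\cal R}$.

\sect{Entropies and distributions}
\label{sec:entropy}

Write $S(p)=\sum_i\eta(p_i)$, where
\begin{equation}
\eta(x)=-x\,\Lambda(x)=\frac{x^a-x^b}{b-a}\ ,
\label{eta}
\end{equation}
and $\eta(x)=-x\ln x$ for $a=b=1$. Since $a>0$, this function extends
continuously to $[0,1]$, with $\eta(0)=\eta(1)=0$. It is strictly concave,
because $\eta'(x)=-\lambda\Lambda(x/\alpha)$ is strictly decreasing.

The entropy is consequently: (a) nonnegative, since a concave function that
vanishes at $0$ and $1$ is nonnegative between them; (b) continuous, since
$\eta$ is; (c) symmetric under permutations of the states, being a sum; (d)
expansible, since a state of probability zero contributes $\eta(0)=0$; (e)
decisive, since a distribution concentrated on one state has entropy
$\eta(1)=0$; (f) concave, since $\eta$ is; (g) maximal at the uniform
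distribution, by Jensen's inequality, with
\begin{equation}
S_{\max}=N\,\eta(1/N)=-\Lambda(1/N)\ .
\label{smax}
\end{equation}

Concavity also shows that a distribution $p$ of the form
(\ref{distribution}) that satisfies the constraints is a global maximizer. For
any $q$ satisfying the same constraints,
\begin{equation}
S(q)-S(p)\leq\sum_j\eta'(p_j)(q_j-p_j)=\beta\sum_j(E_j-\mu)(q_j-p_j)=0\ .
\end{equation}
If $a<1$, then $\Lambda(x)\sim-x^{a-1}/(b-a)$ as $x\to0^+$. Inversion gives
the power-law tail
\begin{equation}
{\cal E}(u)\sim|2\kappa u|^{-1/(|\kappa|-r)}\ ,\qquad u\to-\infty\ .
\end{equation}
If $a=1<b$, the function ${\cal E}$ has instead a cutoff at
$u=\Lambda(0^+)=-1/(b-1)$. For $a=b=1$ it is the ordinary exponential.

\sect{Lesche inequality}
\label{sec:lesche}

We first give the estimate of Naudts \cite{Naudts}. The function
$g(x)=x+\eta(x)$ is concave, with $g(0)=0$, and $g'(1)=0$ by Eq.~(\ref{bc}).
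It is therefore nondecreasing on $[0,1]$, and its increment over an interval
of given length is largest when the interval starts at zero. Thus
$|g(x)-g(y)|\leq g(|x-y|)$ on $[0,1]$. Since $\sum_ig(p_i)=1+S(p)$, Jensen's
inequality gives
\begin{equation}
|S(p)-S(q)|\leq\sum_{i=1}^Ng(|p_i-q_i|)\leq N\,g\left(\frac{\delta}{N}\right)
=\delta\left[1-\Lambda\left(\frac{\delta}{N}\right)\right]\ .
\label{naudts}
\end{equation}
This is Eq.~(\ref{lesche}), without the restriction $\delta\leq\alpha$.

For uniformity in $N$ we use the product rule
$\eta(xy)=x^a\eta(y)+y^b\eta(x)$, which follows by substitution in
Eq.~(\ref{eta}). Reference \cite{Naudts} uses the corresponding rule for the
Tsallis entropy. Let $F(\delta,N)$ be the right-hand side of
Eq.~(\ref{naudts}) divided by $S_{\max}$. For $0<\delta\leq1$, the rule with
$x=\delta$ and $y=1/N$ gives
\begin{equation}
F(\delta,N)=\frac{g(\delta/N)}{\eta(1/N)}
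=\delta^a+\frac{\delta+N^{1-b}\,\eta(\delta)}{-\Lambda(1/N)}\ .
\end{equation}
The last numerator is positive and does not increase with $N$, because
$b\geq1$. The denominator is positive and increasing for $N\geq2$. Hence $F$
decreases with $N$, and
\begin{equation}
\frac{|S(p)-S(q)|}{S_{\max}}\leq F(\delta,N)\leq F(\delta,2)
=\frac{g(\delta/2)}{\eta(1/2)}\ .
\end{equation}
The last expression is independent of $N$ and tends to zero with $\delta$.
This is Lesche stability, and it completes the proof of (iii). In particular
$\lim_{\delta\to0^+}\lim_{N\to\infty}F(\delta,N)=0$, which is the form of the
statement in Ref.~\cite{KLS}.

\sect{Conclusions}
\label{sec:conclusion}

The nonoscillatory solutions of Eqs.~(\ref{dfe}) and (\ref{bc}) are the
two-parameter logarithms (\ref{log}), and this can be shown without a theory
of the general solution. The sign of a solution supplies real characteristic
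roots and the nonnegative function (\ref{z}). The conserved quantity
(\ref{invariant}) makes that function constant, which leaves an ordinary
differential equation of first order. Complex roots never enter, and the
double root, which includes the standard logarithm, is covered by the same
argument.

In terms of the two roots, the admissible region is the square
(\ref{square}). There the listed properties of the entropy follow from the
concavity and the boundary values of $\eta$, and the product rule reduces the
Lesche bound for every $N$ to its value for two states.

\end{document}
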